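# Minimizing policy sizes in influence diagrams: the limits of shrinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal decision tables can often be shrunk by deleting irrelevant dimensions and unreachable cells. This paper determines how far these two operations can go, and how far any method of storing an exactly optimal policy can go. Fix the graph of a no-forgetting influence diagram with one value node, and let each variable have at most $q$ values. As $q$ grows, the worst numerical specification needs $\Theta(q^r)$ cells after both kinds of shrinking, while the best possible encoding needs between $\Omega(q^w)$ and $O(q^w\log q)$ bits. The exponents $r$ and $w$ are given by minimum cuts and are computable in polynomial time, and $w$ can be arbitrarily smaller than $r$. The upper bounds hold for all soluble decision networks. The lower bounds hold for soluble networks under a graphical condition, directness, which is automatic when there is one value node.

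## 1 Introduction

An influence diagram (Howard and Matheson [5]) describes a decision problem by a graph and some numerical tables. Its solution is a policy, which consists of one decision table for each decision node. A decision table has one dimension for each observation available, so the solution can be much larger than the problem.

Zhang, Qi and Poole [17] distinguished two lossless ways of making a table smaller. *Dimension shrinking* drops an observation on which the action does not depend. *Cell shrinking* drops a situation of probability zero. They showed that certain arcs, called lonely arcs, mark dimensions that can be dropped whatever the numbers are.

This test was refined by Shachter [13], Nielsen and Jensen [11], and Lauritzen and Nilsson [7]. Van Merwijk *et al* [9] proved that the refined test is complete for observations of random nodes in soluble networks. Lee and Bareinboim [8] and Carey *et al* [1] have partial results for other networks. These results say whether a given observation can matter. They leave open the question that motivated pruning: how small can an optimal policy be made? Two versions of this question are studied here. How many cells must remain after both kinds of shrinking? How many bits are needed if we give up tables and allow any representation at all?

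Each version is answered, for large frames, by an exponent that can be read from the graph (Theorem 1 in Section 4). The upper bounds (Section 5) hold for soluble networks (Section 3), which include the stepwise-decomposable networks of [17]. The lower bounds (Section 6) also need a condition called directness, which every soluble network with one value node satisfies. For influence diagrams in the sense of [17], the worst-case number of cells is thereby determined up to a factor that depends only on the graph. The number of bits is determined up to a further factor of $\log q$, where $q$ bounds the frame sizes.

We first fix the terminology and the two measures of size.

## 2 Decision networks and sizes of policies

Our terms mostly follow [17]. A *skeleton* $\mathcal K$ is an acyclic directed graph of random, decision and value nodes in which value nodes are childless. It has $n$ nodes. Random and decision nodes are called *variables*. We write $\pi_x$ for the parents of $x$, $fa(x)=\pi_x\cup\{x\}$ for its *family*, and $an(x)$ for its ancestors. No node is its own ancestor or descendant.

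A *decision network* over $\mathcal K$ gives each variable a finite frame and each non-decision node $x$ a table $\theta_x$. For a random node this is its conditional probability given $\pi_x$. For a value node it is a real function of $\pi_x$.

A *cell* of a decision $d$ is a value of $\pi_d$, and a *decision table* assigns an action to each cell. A *policy* consists of a table for each decision. It is *optimal* if it maximizes the expected sum of the value nodes. In an *influence diagram* there is one value node, and the decisions are linearly ordered so that $fa(e)\subseteq\pi_d$ whenever $e$ precedes $d$.

Fix a network and a policy. A cell is *reachable* if it has positive probability. A set $B\subseteq\pi_d$ *suffices* for $d$ if any two reachable cells that agree on $B$ hold the same action. The *shrunken size* of the table of $d$ is the minimum, over such $B$, of the number of values of $B$ that have positive probability. The shrunken size of the policy is the sum over its tables. Define

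$$Cells(\mathcal K,q)=\max_{\mathcal N}\ \min_{\delta\text{ optimal in }\mathcal N}\ (\text{shrunken size of }\delta),$$

where $\mathcal N$ ranges over the networks over $\mathcal K$ whose frames have at most $q$ elements.

Now fix only the skeleton and the frames. A *codebook* is a set of policies that contains an optimal policy for every choice of the tables $\theta_x$. Define

$$Bits(\mathcal K,q)=\max_{\text{frames of size}\le q}\ \log_2(\text{least size of a codebook}).$$

Any scheme that recovers an optimal policy from the skeleton, the frames and a string of $\ell$ bits yields a codebook of size at most $2^\ell$, and conversely. So $Bits$ accounts for decision trees, decision diagrams, circuits and every other representation.

## 3 Soluble decision networks

For a value node $v$, let $G_v$ be the moral graph of $an(v)\cup\{v\}$. That is, two nodes are adjacent when they lie in the family of a node of this set. For a decision $d\in an(v)$, the *tail* $T(d,v)$ is the connected component of $v$ in $G_v-fa(d)$. A node of $G_v$ is *relevant* to $(d,v)$ if its family meets $T(d,v)$.

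Two observations will be used throughout. The family of a relevant node lies in $T(d,v)\cup fa(d)$, because it is a clique. Every descendant of $d$ in $G_v$ lies in $T(d,v)$, because a directed path from it to $v$ avoids $fa(d)$.

A skeleton is *soluble* if every decision relevant to a pair $(d,v)$ is a descendant of $d$. An equivalent condition is that the relation "$e$ is relevant to $(d,v)$ for some $v$" has no cycle among the decisions. Indeed, suppose $e$ is relevant to $(d,v)$ and is not a descendant of $d$. Then a directed path from $d$ to $v$ avoids $fa(e)$, so $d$ is relevant to $(e,v)$ and there is a cycle. The other direction is immediate.

Influence diagrams, stepwise-decomposable networks [17] and the soluble networks of [7] are all soluble in this sense. Each comes with an ordering of its decisions in which only later decisions are relevant to earlier ones.

Fix a policy, and for a decision $e$ let $\theta_e$ be the indicator that $e$ follows its table. For a cell $o$ and an action $a$ of $d$, put

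$$N_v(o,a)=\sum_{T(d,v)-\{v\}}\ \prod_{x\text{ relevant to }(d,v)}\theta_x, \tag{1}$$

where the sum is over the values of the indicated variables. Let $Z_v(o,a)$ be the same sum without the factor $\theta_v$.

**Lemma 1** *Suppose the skeleton is soluble and the random nodes have positive conditional probabilities. Then $Z_v>0$. With the other decision tables fixed, a table for $d$ is best possible if in each reachable cell $o$ it maximizes*

$$Q(o,a)=\sum_{v:\ d\in an(v)}N_v(o,a)/Z_v(o,a). \tag{2}$$

**Proof:** All relevant decisions lie in the tail. Assigning values to the tail in topological order, with decisions following their tables, gives a positive term of $Z_v$.

The distribution of $an(v)$ is the product of the tables of its nodes, and only the relevant tables involve the tail. Hence $N_v/Z_v$ is the conditional expectation of $\theta_v$ given $(o,a)$ whenever $o$ is reachable and holds $a$. Finally, the table of $d$ affects neither the distribution of $\pi_d$ nor the value nodes that are not descendants of $d$. □

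An arc $b\to d$ into a decision is *requisite* if $b$ lies in the family of a node relevant to some $(d,v)$. Lonely arcs are not requisite. The *reduction* $\mathcal K^*$ is obtained by deleting non-requisite arcs into decisions, one at a time, until there are none. The next proposition is essentially from [7].

**Proposition 1** *Suppose $\mathcal K$ is soluble. Then so is $\mathcal K^*$, and each tail in $\mathcal K^*$ is contained in the corresponding tail in $\mathcal K$. A policy that is optimal over $\mathcal K^*$ is optimal over $\mathcal K$.*

**Proof:** Consider the deletion of one non-requisite arc $b\to d$. The node $b$ has no neighbour in any tail of $d$, so no tail grows. Thus no new relevance arises, and the relevance relation stays acyclic.

When the probabilities are positive, (2) does not involve $b$. By Lemma 1, the deletion then preserves the optimal expected value. By continuity it always does. □

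For the rest of the paper $\mathcal K$ is soluble. *All graphical terms refer to $\mathcal K^*$ unless $\mathcal K$ is named.*

We call $\mathcal K$ *direct* if, whenever a decision $e$ is an ancestor of a value node $v$, some non-decision child of $e$ lies in $an(v)\cup\{v\}$. In words, no decision influences a value node solely by being observed.

**Lemma 2** *For every arc $b\to e$ into a decision, there are a value node $v$ and a non-decision node $x$ relevant to $(e,v)$ such that $b\in fa(x)$.*

**Proof:** We use induction on $e$ in reverse topological order. The arc is requisite, so $b\in fa(x)$ for some $x$ relevant to some $(e,v)$.

If $x$ is a decision, then it is a descendant of $e$, and $b\to x$ is an arc. By induction, $b\in fa(x')$ for a non-decision node $x'$ relevant to some $(x,v')$. By solubility, $fa(e)$ misses $T(x,v')$. Hence $T(x,v')\subseteq T(e,v')$, and $x'$ is relevant to $(e,v')$. □

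**Corollary 1** *A soluble skeleton with one value node is direct.*

**Proof:** If a directed path from a decision $e$ to $v$ begins with an arc into another decision, apply Lemma 2 to that arc. □

## 4 Shrinking and minimum cuts

Once a policy is fixed, a decision is a function of its parents. The *closure* $\bar S$ of a set $S$ of variables is the least superset of $S$ that contains every decision whose parents it contains [3, 8]. For a decision $d$, put

$$r(d)=\min\{|S|:\pi_d\subseteq\bar S\}.$$

Now let $x$ be a non-decision node relevant to $(d,v)$, and let $sc(x)=fa(x)-\{v\}$ be the set of arguments of $\theta_x$. Put

$$w(d,v,x)=\min\{|S|: S\subseteq an(v),\ \bar S\text{ meets every path from }sc(x)\text{ to }fa(d)\text{ in }G_v-v\}.$$

Paths with a single node count. The *cell width* $r$ of $\mathcal K$ is the largest $r(d)$, and its *policy width* $w$ is the largest $w(d,v,x)$. A closure that contains $\pi_d$ contains $fa(d)$, so $w\le r$.

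**Theorem 1** *Suppose $\mathcal K$ is a soluble skeleton with $n$ nodes in which some decision is an ancestor of a value node.*

1. *There is an absolute constant $C$ such that, for all $q\ge2$,*
$$Cells(\mathcal K,q)\le nq^r,\qquad Bits(\mathcal K,q)\le Cn^4q^w\log q.$$
2. *If $\mathcal K$ is direct, and in particular if it has one value node, then there is $c>0$ depending only on $\mathcal K$ such that, for all sufficiently large $q$,*
$$Cells(\mathcal K,q)\ge cq^r,\qquad Bits(\mathcal K,q)\ge cq^w.$$
3. *Both $r$ and $w$ can be computed in polynomial time.*

We prove part 3 here. A *supply path* is a directed path whose first node is random and whose other nodes, if any, are decisions. Induction in topological order shows that

$$y\notin\bar S\iff\text{some supply path ending at }y\text{ avoids }S. \tag{3}$$

For a value node $v$, let $F_v$ be the directed graph with two nodes $y^\uparrow$ and $y^\downarrow$ for each $y\in an(v)$, and with the following arcs:

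- $z^\uparrow\to z^\downarrow$ for each random node $z$;
- $e^\uparrow\to b^\uparrow$ and $b^\downarrow\to e^\downarrow$ for each arc $b\to e$ into a decision;
- a *jump* $y^\downarrow\to u^\uparrow$ whenever $y$ and $u$ are adjacent in $G_v$.

**Proposition 2** *The number $r(d)$ is the largest number of node-disjoint supply paths ending in $\pi_d$. The number $w(d,v,x)$ is the largest number of node-disjoint directed paths from $sc(x)^\uparrow$ to $fa(d)^\downarrow$ in $F_v$.*

**Proof:** The first claim follows from (3) and Menger's theorem. For the second, by Menger's theorem it is enough to compare $w(d,v,x)$ with the least size of a set $U$ that meets all the directed paths in question.

Given $U$, let $S$ be the set of variables that have a copy in $U$. Suppose a path from $sc(x)$ to $fa(d)$ in $G_v-v$ avoids $\bar S$. By (3), each of its nodes $y$ has a supply path avoiding $S$. Going up this supply path and down again leads from $y^\uparrow$ to $y^\downarrow$. Joining these walks by jumps gives a walk that avoids $U$, a contradiction. So $w(d,v,x)\le|U|$.

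Conversely, let $S$ attain $w(d,v,x)$. Let $L$ be the set of nodes joined to $sc(x)$ by a path in $G_v-v$ that avoids $\bar S$. Then $L$ misses $fa(d)$, and its neighbours in $G_v-v$ lie in $L\cup\bar S$. For each $s\in S$, put $s^\downarrow$ into $U$ if $s$ is a decision with a parent in $L$, and put $s^\uparrow$ into $U$ otherwise. Let

$$W=\{y^\uparrow:y\in L\cup\bar S\}\cup\{y^\downarrow:y\in L\}.$$

This set contains $sc(x)^\uparrow$ and misses $fa(d)^\downarrow$. Every arc from $W-U$ ends in $W\cup U$, as the four cases show.

- For $z^\uparrow\to z^\downarrow$, the random node $z$ is not in $S$, so it is in $L$.
- For $e^\uparrow\to b^\uparrow$, either $e\in\bar S-S$ or $fa(e)$ meets $L$. In both cases $b\in L\cup\bar S$.
- For $b^\downarrow\to e^\downarrow$, we have $b\in L$. So either $e\in L$, or $e\in S$ and $e^\downarrow\in U$.
- A jump from $L$ ends in $L\cup\bar S$.

Hence $U$ meets all the paths, and $|U|=|S|$. □

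Part 3 of the theorem follows, since the procedure below solves $O(n^3)$ flow problems on $O(n)$ nodes each.

Procedure WIDTHS($\mathcal K$)

- Input: a soluble skeleton $\mathcal K$.
- Output: its cell width and its policy width.

1. Compute $\mathcal K^*$.
2. Compute every $r(d)$ and every $w(d,v,x)$ as a maximum flow with unit node capacities, using Proposition 2.
3. Return the two maxima.

Let us apply the procedure to a partially observable Markov decision process with $\ell\ge3$ stages. The hidden state $s_t$ has an observed child $o_t$. The pair $(s_t,d_t)$ is the parent set of a value node and of the next state. The decision $d_t$ sees $o_1,\dots,o_t$ and all earlier decisions.

This skeleton is direct, and no arc can be pruned, so the last table has $q^{2\ell-1}$ cells. The decisions lie in the closure of the observations, so $r=\ell$. No table $\theta_x$ has more than three arguments. The arguments $s_2,s_3,d_2$ of $\theta_{s_3}$ are linked by disjoint paths to $o_2,o_3,o_1$, so $w=3$.

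In that example, $q^w$ is the size of the largest input table. It can be far smaller. Let a hidden root $h$ have $2\ell$ random children, with $\ell\ge2$. Half of them are the parents of the only decision $d$. The other half, together with $d$, are the parents of the value node $v$. Here $r=\ell$, and $\theta_v$ has $q^{\ell+1}$ entries. But $\{h,d\}$ separates $sc(v)$ from $fa(d)$, and $w=2$. So for each fixed $\ell$, $O(q^2\log q)$ bits describe an optimal policy.

## 5 Utilizing small cuts

This section proves part 1 of Theorem 1. By Proposition 1 we may use policies over $\mathcal K^*$. Under such a policy, $\pi_d$ is a function of $r(d)$ variables. This gives the bound on $Cells$.

For the bound on $Bits$, it is enough to find a codebook for networks with positive probabilities. Any other network is a limit of these. Some member of the finite codebook is optimal along a subsequence, and is therefore optimal in the limit.

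### 5.1 A normal form for optimal policies

Call a decision $e$ *small* if $r(e)\le w$, and *large* otherwise. Note that

$$\text{if }|S|\le w,\text{ then every member of }\bar S-S\text{ is a small decision.} \tag{4}$$

Take an optimal policy. An assignment to the variables is *consistent* if every small decision follows its table. A cell is *live* if it extends to a consistent assignment. Reachable cells are live. Which cells of $e$ are live depends only on the tables of the small ancestors of $e$. By (4), a small decision has at most $q^w$ live cells.

Order each frame once and for all. Write the first action into every cell of a small decision that is not live. This changes neither the consistent assignments nor the expected value.

Then visit the large decisions in reverse topological order. Write the first maximizer of (2) into each live cell, and the first action into the other cells. By Lemma 1, the policy stays optimal. When $d$ is visited, the decision tables that occur in (2) belong to descendants of $d$, so they are already final.

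Our codebook is the set of all policies that arise in this way. Choosing the small tables in topological order leaves at most $q^{q^w}$ possibilities for each. It remains to count the possible tables of a large decision $d$, given the small tables and the tables of the descendants of $d$.

### 5.2 Sparse tables

**Lemma 3** *Suppose $d$ is large and $x$ is a non-decision node relevant to $(d,v)$. Fix the decision tables, and fix arbitrary real arrays as the other non-decision tables. Then the linear map*

$$\theta_x\mapsto\big(N_v(o,a)\big)_{o\text{ live},\ a}$$

*has rank at most $q^w$. If $x\ne v$, the same holds for $Z_v$.*

**Proof:** Put $H=T(d,v)-\{v\}$. Let $S$ attain $w(d,v,x)$, and define $L$ as in the proof of Proposition 2. Since $L$ misses $fa(d)$, we have $L\subseteq H$.

Call a factor of (1) *inner* if it is $\theta_x$ or has an argument in $L$, and *outer* otherwise. All arguments of inner factors lie in $L\cup\bar S$. Summing the product of the inner factors over $L$ gives a function $J$ of variables in $\bar S$, and $J$ is linear in $\theta_x$. Now

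$$N_v(o,a)=\sum_{H-L}J\cdot(\text{product of the outer factors}).$$

It suffices to show that the terms with $o$ live and a nonzero outer product evaluate $J$ at no more than $q^w$ points.

Given such a term, extend $o$ to a consistent assignment. Then overwrite $d$ and $H-L$ by their values in the term. We claim that every decision $e\in(\bar S-S)\cap an(v)$ follows its table in the resulting assignment.

- If $e\in H$, then $\theta_e$ is an outer factor, because $fa(e)\subseteq\bar S$. So it is nonzero.
- If $e\notin H$, then $e$ is not a descendant of $d$, so it is not relevant. It is small by (4), so $e\ne d$. Hence nothing in $fa(e)$ was overwritten, and $e$ still follows its table.

The values on $S$ therefore determine those on $\bar S\cap an(v)$, and there are at most $q^{|S|}\le q^w$ points. The argument for $Z_v$ is the same. □

Take the non-decision nodes $x$ one after another. By Lemma 3, the map from $\theta_x$ to all the live values $N_v(o,a)$ and $Z_v(o,a)$ in which it occurs has rank at most $2nq^w$. By choosing a basis among the columns of this map, we can replace $\theta_x$ with a real array that has the same image and at most $2nq^w$ nonzero entries. The new array need not be a probability table.

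At the end, the live values of all $N_v$ and $Z_v$ are unchanged, and the arrays have at most $p=2n^2q^w$ nonzero entries in total. There are at most $(nq^n+1)^p$ choices for the positions of these entries. Once the positions are chosen, the table of $d$ is determined by the signs of

$$\big(Q(o,a)-Q(o,a')\big)\prod_vZ_v(o,a)Z_v(o,a'),\qquad o\text{ live}.$$

These are at most $q^{n+1}$ polynomials of degree at most $2n^2$ in the entries.

We use Warren's theorem [16] in the form given by Goldberg and Jerrum [4]: $m$ real polynomials of degree at most $D$ in $p\le m$ variables have at most $(8\mathrm eDm/p)^p$ sign vectors in $\{-,0,+\}^m$. Repeating polynomials if necessary, we get the bound $(22Dm)^p$ for all $m$ and $p$.

The logarithm of the number of possible tables for $d$ is thus $O(pn\log q)=O(n^3q^w\log q)$. Summing over the decisions proves part 1. □

## 6 Limits of shrinking

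Suppose now that $\mathcal K$ is direct. To prove part 2, we make the decisions pass large integers along the paths of Proposition 2. There are two difficulties. The decisions must do this because it is optimal. And since the integers nearly fill the frames, the incentives may use only boundedly many further bits at each node.

The constructions use only arcs of $\mathcal K^*$, but policies may use all the arcs of $\mathcal K$. A *bit* takes the values $\pm1$.

### 6.1 Rules and sealed deliveries

Fix a pair $(e,v)$ with tail $T$. A *sensor* is a parent of $e$ that has a parent in $T$. The relevant nodes are exactly the sensors and the members of $T$. By solubility, sensors are random. An *exit* is $v$ or a sensor. A node *feeds* an exit $c$ if it has a directed path to $c$, possibly of length zero, whose nodes other than $c$ lie in $T$.

**Lemma 4** *Suppose $x$ is relevant to $(e,v)$. Then there are distinct exits $c_0=v,c_1,\dots,c_t$, with $t\ge0$, and random nodes $h_1,\dots,h_t\in T$, such that $h_i$ feeds $c_{i-1}$ and $c_i$, and $x$ feeds $c_t$.*

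**Proof:** Every relevant node feeds an exit. For a node of $T$, follow a directed path towards $v$ until it ends or first leaves $T$. If a relevant node feeds $c$, so do its parents in $T$. Hence any two adjacent nodes of $T$ feed a common exit.

Join two exits when some node of $T$ feeds both. Since $T$ is connected and every exit is fed from $T$, this graph on the exits is connected. Take a shortest path in it from $v$ to an exit fed by $x$. Each $h_i$ feeds a sensor, so it is an ancestor of $e$. By solubility it is random. □

**Components.** In our networks, the value of a variable is a tuple of *components*, and its frame is the product of their ranges. The components of a decision are chosen by the policy. A component of a random node is computed from a fresh random toss and from previously created components of its family. Value nodes may have components of the latter kind too. Their tables are then the expected payoffs given their parents.

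We begin with a value node $v_0$, some random ancestors of $v_0$ called *sources*, and integer weights $\omega_{be}$ on the arcs into decisions. Each $u\in an(v_0)$ gets an integer *main component* $y_u$. At the sources these components form a vector $z$ of independent uniform integers in $[-M,M]$. At the other random nodes they are zero. At a decision we shall enforce

$$y_e=\sum_{b\in\pi_e}\omega_{be}\,y_b. \tag{5}$$

The range of $y_e$ is an interval of $O(M)$ integers that contains all values of the right side. Constants may depend on the skeleton and the weights, but not on $M$.

**Rules.** A *rule* at a decision $e$ prescribes one of its components $\rho$ as the unique maximizer of a *score*

$$R=\lambda_0(\rho)+\sum_j g_j\lambda_j(\rho),$$

where each $g_j$ is a real function of one component of a parent of $e$. Let $\Psi$ denote an integer linear form in the main components of $\pi_e$. We use three kinds of rules.

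- A *copy rule* sets $\rho$ equal to a bit $\eta$ of a parent. Its score is $\eta\rho$.
- A *sum rule* sets $\rho=\Psi$. Its score is $2\rho\Psi-\rho^2$. Every equation (5) is imposed as a sum rule.
- A *comparison rule* sets the bit $\rho$ to the sign of $\Psi-\frac12$. Its score is $\rho(\Psi-\frac12)$.

To *carry* a bit along a directed path, give each later node of the path a new bit. A non-decision node copies the bit of its predecessor, and a decision gets a copy rule.

**Deliveries.** Let $x$ be a non-decision node relevant to $(e,v)$. Let $g\in[-1,1]$ be a function of existing components of $fa(x)$. A *delivery* for $(e,v)$ of a bit $\beta$ with mean $g$ is built from Lemma 4 as follows.

1. Toss $\beta$ at $x$, toss a fair bit $k_i$ at each $h_i$, and write $k_{t+1}=\beta$.
2. Carry these bits along the feeding paths, so that $v$ receives $k_1$ and the sensor $c_i$ receives $k_i$ and $k_{i+1}$.
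3. A sensor does not keep the two bits as components, even if it is $x$ itself. It keeps only their product $k_ik_{i+1}$, its *public bit*.

The other components of the delivery are called *sealed*. They all lie in $T(e,v)$. The product $P$ of the public bits, with $P=1$ if $t=0$, is visible to $e$, and

$$k_1=P\beta. \tag{6}$$

For each value of $\beta$, the map from $(k_1,\dots,k_t)$ to the public bits is a bijection. So the public bits are uniform and independent of $\beta$.

**Installing a rule.** For a large constant $A$, apply the identity

$$g\lambda=\tfrac12(A+g)(A+\lambda)+\tfrac12(A-g)(A-\lambda)-A^2$$

to each product in the score. After rescaling and renaming, the score becomes

$$R=\lambda_0(\rho)+\sum_j\mu_j\,g_j\lambda_j(\rho),\qquad \mu_j>0,\quad 0<g_j<1,\quad 0<\lambda_j<1, \tag{7}$$

with at most $2n$ products. For each $j\ge1$, do the following.

1. Apply Lemma 2 to the parent of $e$ that $g_j$ reads, obtaining $v_j$ and $x_j$. Make a delivery for $(e,v_j)$ of a bit $\beta_j$ with mean $g_j$, tossed at $x_j$. Let $P_j$ be its public product.
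2. Give $e$ a new bit $s_j$.
3. By directness, $e$ has a non-decision child in $an(v_j)\cup\{v_j\}$. Toss there a bit $\alpha_j$ with mean $\lambda_j(\rho)s_j$, and carry it to $v_j$.
4. At $v_j$, pay $\mu_j$ times the product of the two bits that arrive.

For the term $\lambda_0$, choose $\mu_0>\max|\lambda_0|$. Toss a bit $\alpha_0$ with mean $\lambda_0(\rho)/\mu_0$ at a child as in step 3, carry it to a value node, and pay $\mu_0$ times the bit that arrives. The *payoff of the rule* is the sum of all these payments.

Installing a rule at $e$ creates new copy rules, all at descendants of $e$. These are installed afterwards in the same way. The process ends, and the number of bits that it creates is bounded independently of $M$. A policy *obeys* a rule if, with probability one, $\rho$ has its prescribed value and $s_j=P_j$ for all $j$.

### 6.2 Optimal policies obey the rules

A sealed bit may pass through a later decision, whose copy rule reads that bit and starts further deliveries. We must check that these reveal nothing to $e$.

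**Lemma 5** *Consider a delivery for $(e,v)$ of a bit $\beta$ with mean $g$, and any policy over $\mathcal K$. Let $O$ consist of $z$ and the values of $e$ and its parents in $\mathcal K$.*

1. *If $g$ is a function of a parent of $e$, then $E[\beta\mid O]=g$.*
2. *The distribution of $O$ is unchanged if $g$ is replaced by another function of the same components.*

**Proof:** Let $Y$ consist of $e$ and its ancestors in $\mathcal K$. If $\beta$ is tossed outside $Y$, its toss does not affect $O$, and both claims are clear. So suppose it is tossed in $Y$.

Let $\Gamma$ be the least set of deliveries that contains the given one, and contains every delivery whose mean reads a sealed component of a member of $\Gamma$. Each added member serves a copy rule at a decision in the tail of an earlier member. So every member is a delivery for some $(e',v')$, where $e'$ is $e$ or a descendant of $e$.

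No decision in $Y$ is a descendant of such an $e'$ in $\mathcal K$. By Proposition 1 and the solubility of $\mathcal K$, the family in $\mathcal K$ of a decision in $Y$ therefore holds no sealed component of $\Gamma$. The bits $\alpha_j$ that read sealed components of $\Gamma$ are tossed at descendants of $e$, hence outside $Y$. Within $Y$, then, these components are read only by members of $\Gamma$.

Write the joint probability of $z$, the components in $Y$, and the delivered bits of $\Gamma$ tossed in $Y$ as

$$\Phi\cdot\prod_{\gamma\in\Gamma}\Phi_\gamma .$$

Here $\Phi_\gamma$ collects the conditional probabilities of the bits of $\gamma$ in $Y$, and $\Phi$ collects everything else, including the decision tables. By the preceding paragraph, $\Phi$ involves no sealed component or delivered bit of $\Gamma$.

Sum out the sealed components and the delivered bit of each $\gamma$, in reverse order of creation. When the turn of $\gamma$ comes, they occur only in $\Phi_\gamma$. The sum is the probability of the public bits of $\gamma$ that lie in $Y$. This is a constant, whatever the mean of $\gamma$ may be.

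The given delivery comes last, and for it we keep $\beta$. What remains is a constant times $\Phi\cdot(1+\beta g)/2$. The remaining components include $O$ and the arguments of $g$, so both claims follow. □

List all the rules as follows. First come the copy rules, in reverse topological order of their decisions. Then come the sum and comparison rules, in topological order. Let $U_1,\dots,U_I$ be their payoffs, and let $U_{I+1}$ be any further payoff.

**Proposition 3** *Let the total payoff be $\sum_i\varepsilon^iU_i$, with $\varepsilon>0$ sufficiently small. Then a policy over $\mathcal K$ is optimal if and only if it obeys all the rules and, subject to this, maximizes $E[U_{I+1}]$.*

**Proof:** There are finitely many policies. So for small $\varepsilon$, the optimal ones are the lexicographic maximizers of $(E[U_1],\dots,E[U_{I+1}])$. Some policy obeys all the rules, because each prescribed value is a function of the parents of its decision.

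Suppose inductively that the maximizers of the first $i-1$ coordinates are the policies that obey the first $i-1$ rules. Take such a policy, and let rule $i$ be at $e$. The copy rules created by installing rule $i$ come earlier in the list, so its bits arrive unchanged.

The toss of $\alpha_j$ affects neither $e$ nor $P_j\beta_j$. By (6) and Lemma 5, the $j$th payment has expectation

$$\mu_jE[\alpha_jP_j\beta_j]=\mu_jE[\lambda_j(\rho)s_jP_j\beta_j]=\mu_jE[\lambda_j(\rho)s_jP_j\,g_j].$$

The products in (7) are positive. Therefore

$$E[U_i]=E\Big[\lambda_0(\rho)+\sum_j\mu_jg_j\lambda_j(\rho)\,s_jP_j\Big]\le E\big[\max_\rho R\big],$$

with equality if and only if rule $i$ is obeyed.

The right side is the same for all the policies under consideration. For a copy rule it equals 1. For any other rule it depends only on the main components of $\pi_e$, and the earlier sum rules make these fixed functions of $z$. This completes the induction. □

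### 6.3 The lower bounds

Under (5), each main component is a linear form in $z$. A *test* is an equation $y_b=\xi y_{b'}$, where $\xi$ is an integer and $b,b'$ are adjacent in $G_{v_0}$.

The paths of Proposition 2 may use a decision twice, once upwards and once downwards, although it has room for only one integer. The next lemma overcomes this by letting decisions mix their inputs.

**Lemma 6** *Suppose $w(d,v_0,x)=w$. One can choose sources, weights and tests so that the rational vectors $z$ passing all the tests form a space $\Lambda$ of dimension $w$ with the following property. A point of $\Lambda$ is determined by its main components on $sc(x)$, and also by its main components on $fa(d)$.*

**Proof:** If $w=0$, take no sources and no tests. Otherwise take $w$ disjoint paths in $F_{v_0}$ as in Proposition 2 and delete their jumps. This leaves some number $m$ of pieces, and there were $m-w$ jumps. Number the pieces along the paths. Piece $i$ starts at a node $a_i^\uparrow$, goes up a supply path to a random node, and goes down a supply path to a node $b_i^\downarrow$. The $m$ random nodes are distinct, and we take them as the sources.

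Let $\mathbf A$ and $\mathbf B$ be the matrices of the maps $z\mapsto(y_{a_i})_i$ and $z\mapsto(y_{b_i})_i$. The upward parts of the pieces are disjoint. So if their arcs have weight 1 and all other arcs have weight 0, then $\mathbf A$ is the identity. The same holds for $\mathbf B$ and the downward parts. Hence $\det\mathbf A\det\mathbf B$ is a nonzero polynomial in the weights. Choose integer weights at which it does not vanish.

For each jump from $b_i^\downarrow$ to $a_{i+1}^\uparrow$, form the test $y_{b_i}-\xi_iy_{a_{i+1}}=0$. Complete these $m-w$ linear forms to a square system in two ways.

- Add the forms $y_b$ at the $w$ ends of the paths. When all $\xi_i=0$, the determinant is $\pm\det\mathbf B$.
- Add the forms $y_a$ at the $w$ beginnings of the paths. The coefficient of $\prod_i\xi_i$ in the determinant is $\pm\det\mathbf A$.

Both determinants are nonzero polynomials in the $\xi_i$. Choose integers $\xi_i$ at which neither vanishes. Then the tests are linearly independent, and each of the two added sets of forms is injective on $\Lambda$. □

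**Proof of part 2 of Theorem 1:** In both constructions below, all frames have size $O(M)$. So for large $q$ we can take $M\ge c'q$, with $c'>0$ depending only on $\mathcal K$.

*The bound on Bits.* Choose $(d,v_0,x)$ attaining $w$, and apply Lemma 6. Let $\Lambda_M$ be the set of integer points of $\Lambda$ with all coordinates in $[-M,M]$. Since $\Lambda$ has a basis of integer vectors, $|\Lambda_M|=\Omega(M^w)$. For each function $\tau:\Lambda_M\to\{\pm1\}$, build a network $\mathcal N_\tau$ by adding the following to the main components.

1. For each test $\Psi=0$, choose a node of $G_{v_0}$ whose family contains its two variables. Give this node two *test bits*, the signs of $\Psi-\frac12$ and $-\Psi-\frac12$. If the node is a decision, use comparison rules, after eliminating its own main component by (5). Carry both bits to $v_0$. The test holds exactly when both are $-1$.
2. By Lemma 6, some $\pm1$-valued function $g_\tau$ of the main components on $sc(x)$ equals $\tau(z)$ for all $z\in\Lambda_M$. Make a delivery for $(d,v_0)$ of the bit $\beta=g_\tau$ from $x$. Let $P$ be its public product.
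3. Give $d$ a bit $\sigma$ that is subject to no rule, and carry it to $v_0$.
4. Let $U_{I+1}$ be the product of the bits that arrive at $v_0$ in steps 2 and 3 if all arriving test bits are $-1$, and let it be 0 otherwise.

Install all the rules, and combine the payoffs as in Proposition 3. The frames do not depend on $\tau$, and the conditional probabilities depend on it only through $g_\tau$.

Under a policy that obeys the rules, $U_{I+1}$ equals $\sigma P\tau(z)$ if $z\in\Lambda_M$, and 0 otherwise. The decision $d$ sees $P$. It can also compute the main components on $fa(d)$, which determine $z$ when $z\in\Lambda_M$. So it can make $U_{I+1}=1$ whenever $z\in\Lambda_M$. By Proposition 3, every optimal policy of $\mathcal N_\tau$ satisfies

$$\sigma P=\tau(z)\quad\text{with probability one, given }z\in\Lambda_M. \tag{8}$$

Suppose one policy is optimal in both $\mathcal N_\tau$ and $\mathcal N_{\tau'}$. By part 2 of Lemma 5, $(\sigma,P,z)$ has the same distribution in the two networks. Every point of $\Lambda_M$ has positive probability, so (8) gives $\tau=\tau'$. A codebook therefore has at least $2^{|\Lambda_M|}$ members, and $Bits(\mathcal K,q)=\Omega(q^w)$.

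*The bound on Cells.* The case $r=0$ is trivial. Otherwise choose $d$ with $r(d)=r$. It has a requisite parent, so it is an ancestor of some value node $v_0$. Take $r$ disjoint supply paths ending in $\pi_d$, and let their first nodes be the sources. Give weight 1 to the arcs of these paths and to the arcs from their last nodes to $d$. Give weight 0 to all other arcs. Install the sum rules and take $U_{I+1}=0$.

By Proposition 3, under an optimal policy every node of path $i$ has main component $z_i$, the decision $d$ has $y_d=\sum_iz_i$, and all other main components are zero. Every other component is a tossed bit, a copy of one, or a product of tossed bits. All tossed bits have means strictly between $-1$ and 1. So every combination of $z$ and the tossed bits has positive probability.

Change $z_i$ alone in such a combination. The action of $d$ changes, while its parents in $\mathcal K$ that are off path $i$ keep their values. Hence any set that suffices for $d$ meets all $r$ paths. Its value then determines $z$, so it has at least $(2M+1)^r$ values of positive probability. The theorem is proved. □

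### 6.4 The role of directness

Without directness, the lower bound on $Bits$ can fail. Take random roots $b_1,\dots,b_\ell$ and decisions $e_1,\dots,e_\ell,d$, in this order. Each decision sees all the roots and all earlier decisions. For each $i$ there is a value node $v_i$ with parents $b_i$ and $d$. One more value node has parents $e_1,\dots,e_\ell,d$. This skeleton is soluble and equals its reduction. The disjoint supply paths $b_i\to e_i$ show that $w=r=\ell$.

For each action $a$ of $d$, store a tuple $(e_1,\dots,e_\ell)$ that maximizes the last value node, and call the maximum $f(a)$. This takes $O(\ell q\log q)$ bits. It is optimal for all the decisions to compute the first maximizer of $f(a)+\sum_i\theta_{v_i}(b_i,a)$ and to act accordingly. That maximizer is determined by the signs of at most $q^{\ell+2}$ linear forms in $\ell q^2+q$ unknowns.

Warren's theorem now gives $Bits=O(\ell^2q^2\log q)$, which is $o(q^w)$ for each fixed $\ell\ge3$.

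## 7 Conclusions

This paper has determined the worst-case size of an optimal policy for direct soluble skeletons with large frames, and hence for no-forgetting influence diagrams with one value node. Dimension and cell shrinking together leave $\Theta(q^r)$ cells. The best representation of any kind takes $q^w$ bits, up to a logarithmic factor. Both exponents can be found at a preprocessing stage, before any number is known.

The bounds concern storage and exact optimality. No claim is made about the time needed to encode or decode a policy, or about approximately optimal policies. The exponent for soluble skeletons that are not direct remains open, and so does the insoluble case.

The closest earlier result is the completeness theorem of van Merwijk *et al* [9], which separates observations that can matter from those that cannot. The idea of recursively rewarding later decisions for passing values on is theirs. Their construction enlarges frames freely, whereas Section 6 may enlarge them only by a constant factor. Chains of parities through observed nodes appear in [2, 8].

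The number $r(d)$ is a term cut in the sense of Riis and Gadouleau [12]. They showed that freely chosen coding functions asymptotically attain such a cut, while here the functions must also be forced by optimality. The two-layer graph $F_v$ and the determinants in Lemma 6 are modelled on the trek separation of Sullivant *et al* [14].

The expressive power of Bayesian network classifiers without hidden variables has been studied by Nakamura *et al* [10] and Varando *et al* [15]. Khavari and Rabusseau [6] bounded the pseudo-dimension of tensor network models in terms of their number of parameters. Theorem 1 treats hidden variables and sequences of decisions, and its bound can be far below the number of parameters. To our knowledge, matching exponents for the size of optimal policies have not been obtained before.
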